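# How Many Policy Networks Replace an MPC Value Function: A Sharp Threshold at Half the State Dimension for Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear model predictive control (MPC) laws can be discontinuous, whereas neural networks are continuous. One remedy is to learn the Lipschitz value function of a soft constrained MPC problem. Another is to learn $k$ control laws and switch among them. We study when the second remedy is as compact as the first. Size means the number of ReLU neurons, with unrestricted real weights, and the state dimension $n$ is fixed. A value network then has size polynomial in $M$, the ratio of a Lipschitz constant to the error tolerated in the MPC decrease condition. The same tolerance is always reached by $n+1$ policy networks of polynomial size, while $n$ continuous laws may fail. Our main result concerns single-input systems and any fixed $k\ge3$. If $n\le 2k-3$ and some $k$ continuous laws meet a tolerance, then $k$ networks of polynomial size meet twice that tolerance. Up to this factor, existence can be tested in polynomial time from samples of the decrease condition. If $n\ge 2k-2$, existence is undecidable. Moreover, even when such laws exist, no computable function of $M$ bounds the size needed merely to satisfy the state constraints, whatever the switching rule.

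## 1. Introduction

Approximate MPC moves the optimization offline and stores its result in a function approximator. For nonconvex problems the optimal input can jump as the state varies, and a continuous approximator must then pass through inputs that may be unsafe. Chatzikiriakos et al. (2024) avoid this difficulty by approximating a tightened, soft constrained value function, which is Lipschitz continuous. A one-step minimization recovers the input online and produces the necessary jumps.

Jumps can also be built into the policy. One trains $k$ networks, called *modes*, and lets a switching rule choose among them, as in a mixture of experts (Tang and Hauser, 2019). If a few modes always sufficed, discontinuity would be a weak reason to prefer value functions. This raises the question of how many modes it takes to match a value network.

*Contributions:* We measure a policy by the error $\varepsilon$ with which it satisfies the decrease condition of the soft constrained value function. This error governs stability and constraint satisfaction. For single-input systems and $k\ge3$ modes, we obtain the following classification.

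| Number of modes | Existence of continuous modes | Size of ReLU modes, given existence |
|---|---|---|
| $k\ge n+1$ | always | polynomial |
| $\frac{n+3}{2}\le k\le n$ | can fail, testable in polynomial time | polynomial |
| $k\le\frac{n+2}{2}$ | undecidable | no computable bound |

The middle row allows a factor of two in $\varepsilon$. The last row applies even if the small policy only has to satisfy the constraints. In every row, a value network of polynomial size suffices. Thus no number of modes chosen independently of $n$ removes the worst-case advantage of value function approximation, and one additional mode at the threshold reduces the size from uncomputable to polynomial.

The first row adapts a classical covering argument, and the other two are the main results. They concern guarantees for all initial states in fixed dimension. We do not bound the weights in the middle row, and we do not classify $k\le2$ or multi-input systems with $k\le n$.

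*Related work:* Closed-loop guarantees for approximate nonlinear MPC laws are given by Hertneck et al. (2018), Tokmak et al. (2023), Castellano et al. (2025) and Alsmeier et al. (2026). Li and You (2026) bound network sizes for linear MPC. Löfberg (2026) proves that global asymptotic stability of linear MPC is undecidable, which concerns the analysis of a given controller. Topological obstructions to continuous feedback are surveyed by Jongeneel and Moulay (2023). Counting the continuous pieces of a solution goes back to Schwarz (1966), and is used for motion planning by Farber (2003) and for stabilization by Baryshnikov (2023). These works address the number of pieces rather than their size.

Our threshold is the boundary of the stable range of homotopy theory. Čadek et al. (2014a,b) show that extendability of maps into a $(d-1)$-connected space is decidable in polynomial time up to dimension $2d-1$ and undecidable in dimension $2d$. Franek and Krčál (2015) transfer this to robust solvability of equations. We use the algorithm of Čadek et al. and their idea of encoding multiplication by Whitehead products. Three further steps are needed here:

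1. State-dependent sets of good inputs are reduced to a single sphere, in the spirit of the intersection theory of Klein and Williams (2007).
2. Extensions into spheres are realized by networks of polynomial size. Simplicial representatives of homotopy classes can require exponential size (Filakovský et al., 2018). We combine the separation of finite and integer obstructions (Chambers et al., 2018) with the sawtooth networks of Telgarsky (2016).
3. Undecidable instances are built inside $\mathbb R^{2k-2}$. A general embedding of a complex of that dimension would need $4k-3$ states.

**Outline:** Section 2 introduces the MPC problem and switching policies. Section 3 shows that $n+1$ modes suffice, and Section 4 establishes both sides of the threshold. Section 5 gives an example that needs $n+1$ modes. Auxiliary proofs are in Appendix A.

**Definitions:** We write $|\cdot|$ for the maximum norm, which also defines $\operatorname{dist}$, and $(s)_+=\max\{s,0\}$. The function $\operatorname{clamp}(v,b)$ projects each coordinate of $v$ onto $[-b,b]$. Maps are continuous, and PL means piecewise linear. In a *network*, each neuron applies $(\cdot)_+$ to an affine function of the inputs and earlier neurons, and the outputs are affine in both. Its *size* is the number of neurons. Constants in $O(\cdot)$ depend only on the dimensions and on $k$. For standard topology we refer to Hatcher (2002).

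## 2. Problem Formulation and MPC Background

Consider the system
$$x(t+1)=f(x(t),u(t)),\qquad x(t)\in X=[-1,1]^n,\qquad u(t)\in U=[-1,1]^m,\tag{1}$$
where $f$ is Lipschitz on bounded sets and $f(0,0)=0$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. We tighten the state constraint to $|x|\le\frac12$.

**Assumption 1.** There are $P\succ0$, $K_{\mathrm f}$ and $\alpha>0$ such that $\|x\|_P^2\le2\alpha$ implies $|x|\le\frac12$, $K_{\mathrm f}x\in U$ and $\|f(x,K_{\mathrm f}x)\|_P^2\le\|x\|_P^2-\ell(x,K_{\mathrm f}x)$.

Fix a horizon $N\ge1$, a cost level $V_{\max}>0$ and the penalty weight $\rho=2V_{\max}\max\{2,1/\alpha\}$. For predictions $x_0=x$, $x_{i+1}=f(x_i,u_i)$, let
$$V^{\mathrm s}(x)=\min_{u_0,\dots,u_{N-1}\in U}\ \sum_{i=0}^{N-1}\Big[\ell(x_i,u_i)+\rho\big(|x_i|-\tfrac12\big)_+\Big]+\|x_N\|_P^2+\rho\big(\|x_N\|_P^2-\alpha\big)_+ .$$
This is a variant of the formulation of Chatzikiriakos et al. (2024) in which the terminal constraint is fully softened. Large values play no role, so we work with
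$$V=\min\{V^{\mathrm s},2V_{\max}\},\qquad X_0=\{x: V(x)\le V_{\max}\}.$$
We have $V=2V_{\max}$ outside $X$, so $X_0\subset X$. On $X$, the function $V$ is a minimum of uniformly Lipschitz functions. It is therefore globally Lipschitz.

The quality of an input is measured by the *residual*
$$g(x,u)=\min\big\{\ell(x,u)+V(f(x,u))-V(x),\ \ 2V_{\max}-V(x)\big\}.\tag{2}$$
The first term is the MPC decrease condition. The second switches this condition off at states whose value is far above $V_{\max}$.

**Proposition 1.** Let Assumption 1 hold and set $\beta=\max\{1,V_{\max}/\alpha\}\,\lambda_{\max}(Q^{-1}P)$. Then $\min_{u\in U}g(x,u)\le0$ for all $x\in X$. If $0<\varepsilon<V_{\max}/\beta$, $x(0)\in X_0$ and the inputs satisfy $g(x(t),u(t))\le\varepsilon$, then $x(t)\in X_0$ for all $t$, and
$$\|x(t)\|_Q^2\le(1-1/\beta)^tV(x(0))+\beta\varepsilon .$$

The proof in Appendix A.1 follows the argument of Chatzikiriakos et al. (2024). Assumption 1 is in force from now on. Given $\varepsilon>0$, let $L\ge\varepsilon$ be a Lipschitz constant of $V$ and of $g$ on $X\times U$, and set
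$$M=\lceil L/\varepsilon\rceil .$$

A small value network always exists. Let $x^{(j)}$ range over the grid of mesh $1/M$ in $X$, and define
$$\tilde V(x)=\min\Big\{2V_{\max},\ \min_j\big[V(x^{(j)})+L|x-x^{(j)}|\big]\Big\}.\tag{3}$$
This network has size $O(M^n)$ and satisfies $V\le\tilde V\le V+\varepsilon$. Hence every minimizer of $\ell(x,u)+\tilde V(f(x,u))$ over $U$ has residual at most $\varepsilon$.

We compare this controller with the following class.

**Definition 1.** A *$k$-mode policy* consists of continuous maps $\pi_1,\dots,\pi_k:X\to U$ and a rule that selects one of them at each time. The rule is arbitrary and is not counted in the size. The modes have *tolerance* $\varepsilon$ if
$$\min_{j}g(x,\pi_j(x))\le\varepsilon\qquad\text{for all }x\in X .$$
The policy is *safe* if all its trajectories from $X_0$ stay in $X$.

By Proposition 1, modes with tolerance below $V_{\max}/\beta$ yield a safe, practically stabilizing policy.

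## 3. Replacing the value function by $n+1$ modes

The first result uses shifted grids, as in Kolmogorov's superposition theorem (Kolmogorov, 1957). It is a quantitative counterpart of the dimension bound of Schwarz (1966).

**Theorem 1.** For any number of inputs, there are $n+1$ networks of size $O(M^n)$ that have tolerance $\varepsilon$.

*Proof.* For $j=0,\dots,n$, translate the grid of mesh $1/M$ by $j/((n+1)M)$ in every coordinate. The *core* of a cell consists of its points at distance at least $1/(2(n+1)M)$ from its boundary. Each coordinate of a state is closer than this to the hyperplanes of at most one grid. Hence every state lies in a core of at least one of the $n+1$ grids.

For each core $C$ that meets $X$, choose $x_C\in C\cap X$ and $u_C\in U$ with $g(x_C,u_C)\le0$. Then $g(x,u_C)\le L/M\le\varepsilon$ on $C\cap X$. The mode of the $j$-th grid is
$$\pi_j(x)=\sum_C u_C\,\big(1-2(n+1)M\operatorname{dist}(x,C)\big)_+ ,$$
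with the sum taken over these cores of that grid. At most one term is nonzero at any state, so $\pi_j$ maps into $U$ and equals $u_C$ on $C$. ∎

Section 5 shows that $n$ modes need not suffice.

## 4. Approximating the MPC control law with fewer modes

From now on $m=1$. We ask whether the existence of $k$ continuous modes implies the existence of $k$ small networks.

### 4.1 Polynomial size above the threshold

Call a map *short* if it is computed by a network of size $M^{O(1)}$. We first turn the search for modes into an extension problem.

Subdivide $X\times[-2,2]$ into cubes of side $1/(8M)$. Let $F$ be a union of closed cubes, representing forbidden state-input pairs. Suppose that
$$F\supset X\times\{1\le|u|\le2\},\qquad F_x:=\{u:(x,u)\in F\}\ne[-2,2]\quad\text{for all }x\in X.\tag{4}$$
On the relative interior of a cell $\sigma$ of the grid in $X$, the fiber $F_x$ is a fixed set $F_\sigma$. If $\tau$ is a face of $\sigma$, then $F_\tau\supset F_\sigma$. The components of the power $F_\sigma^k\subset\mathbb R^k$ are boxes. For such a box $q$, let $\operatorname{sg}(q)\in\{-1,0,1\}^k$ have $j$-th entry $\pm1$ if the $j$-th factor of $q$ contains $\pm2$, and $0$ otherwise. This is well defined by (4).

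Let $\mathcal R$ be the simplicial complex whose vertices are the pairs $(\sigma,q)$ and whose simplices are the chains
$$\sigma_0\subsetneq\dots\subsetneq\sigma_r,\qquad q_0\supset\dots\supset q_r .$$
By barycentric subdivision of $X$, its points correspond to the pairs $(x,q)$ with $q$ a component of $F_x^k$. It has dimension $n$ and $M^{O(1)}$ simplices. Let $\mathcal A$ be the subcomplex spanned by the vertices with $\operatorname{sg}(q)\ne0$.

Put $d=k-1$, and let $S$ be the $d$-sphere $\partial[-1,1]^k$ with its barycentric subdivision. The vertices of $S$ are the nonzero sign vectors, and $\operatorname{sg}$ defines a simplicial map $a:\mathcal A\to S$.

**Lemma 1.** Let $k\ge3$, $n\le2k-3$, and let (4) hold. The following are equivalent:

1. There are maps $\pi_1,\dots,\pi_k:X\to U$ such that, for every $x$, some $\pi_j(x)$ lies outside $F_x$.
2. The map $a$ extends to a map $\mathcal R\to S$.

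If $a$ has a short extension, the maps $\pi_j$ can be chosen short.

The next lemma makes the last hypothesis automatic. A complex is *colored* if its vertices carry colors $0,\dots,n$ that are distinct on each simplex. The colors order the vertices of each simplex.

**Lemma 2.** Fix $d\ge2$, $n\le2d-1$ and an ordered triangulated $d$-sphere $S$. Let $\mathcal R$ be a colored complex with $M^{O(1)}$ simplices, realized in barycentric coordinates. Let $a:\mathcal A\to S$ be an order-preserving simplicial map on a subcomplex. If $a$ extends over $\mathcal R$, then it has a short extension.

The lemmas are proved in Appendices A.3 and A.4. We also use the following published result (Čadek et al., 2014a, Theorem 1.4). For fixed $d\ge2$, it is decidable in polynomial time whether a simplicial map from a subcomplex of a finite complex of dimension at most $2d-1$ into a $(d-1)$-connected finite complex has a continuous extension.

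**Theorem 2.** Let $m=1$, $k\ge3$ and $n\le2k-3$.

1. If some $k$ continuous modes have tolerance $\varepsilon$, then some $k$ networks of size $M^{O(1)}$ have tolerance $2\varepsilon$.
2. Suppose that $g$ is given at the vertices of the grid in $X\times U$ with error at most $\varepsilon/8$. In time polynomial in $M$, one can certify either that $k$ modes can attain tolerance $2\varepsilon$ or that they cannot attain tolerance $\varepsilon$.

*Proof.* Mark a cube in $X\times U$ if the given value at its lowest corner exceeds $3\varepsilon/2$. For the first statement, use the exact values. Let $F$ consist of the marked cubes and of $X\times\{1\le|u|\le2\}$. Since $g$ varies by at most $\varepsilon/8$ on a cube,
$$(x,u)\notin F\ \Rightarrow\ g(x,u)\le2\varepsilon,\qquad\quad |u|<1\ \text{ and }\ g(x,u)\le\tfrac54\varepsilon\ \Rightarrow\ (x,u)\notin F .$$
Multiplying an input by $1-1/(8M)$ changes its residual by at most $\varepsilon/8$. Hence Proposition 1 gives (4). For the same reason, modes with tolerance $\varepsilon$ give maps as in statement 1 of Lemma 1. Conversely, any such maps have tolerance $2\varepsilon$.

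If tolerance $\varepsilon$ is attainable, then $a$ extends by Lemma 1. Color the vertex $(\sigma,q)$ by $\dim\sigma$, and order the vertices of $S$ by the dimension of the corresponding face of the cube. Then $a$ preserves the order, and $n\le2d-1$. Lemma 2 gives a short extension, and Lemma 1 gives short modes.

For the second statement, apply the algorithm of Čadek et al. to $a$. If $a$ extends, tolerance $2\varepsilon$ is attainable. Otherwise tolerance $\varepsilon$ is not. ∎

The switching rule need not be complicated. Comparing $\ell+\tilde V\circ f$ at the $k$ candidate inputs increases the residual by at most $\varepsilon$.

### 4.2 Uncomputable size below the threshold

The lower bound uses plants for which MPC is easy. Call a plant *deadbeat* if $f(x,u)=0$ whenever $|x|\le\frac18$, and every $x\in X$ has an input with $f(x,u)=0$. For all these plants we use the design
$$Q=P=I,\quad R=2^{-10},\quad K_{\mathrm f}=0,\quad\alpha=2^{-7},\quad N=1,\quad V_{\max}=n,\quad\varepsilon=2^{-9}.\tag{5}$$
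Assumption 1 holds, $X_0\supset[-\frac12,\frac12]^n$, and $2\varepsilon<V_{\max}/\beta=2^{-7}$. Since $V^{\mathrm s}(x)\ge\|x\|_Q^2$ and $V(0)=0$, any input with $f(x,u)=0$ has residual at most $R=\varepsilon/2$.

Let $\mathcal H$ be the set of open half-spaces in $\mathbb R^k$ bounded by one of the hyperplanes
$$y_1=1,\qquad y_1=-1,\qquad y_2=0,\quad\dots,\quad y_k=0 .$$
An *avoidance problem* consists of a finite simplicial complex $K\subset\mathbb R^{2k-2}$ with rational vertices and of subcomplexes $K_H$, $H\in\mathcal H$. It is required that some map $\hat y:K\to\mathbb R^k$ satisfies $\hat y(K_H)\subset H$ for all $H$. The problem is *solvable* if such a map can be chosen to omit the two points $\pm e_1$.

**Lemma 3.** For every $k\ge3$, no algorithm decides whether an avoidance problem is solvable.

**Lemma 4.** Let $k\ge3$ and $n\ge2k-2$. From an avoidance problem one can compute a deadbeat plant $f(x,u)=G(x,u)e_1$, where $G\ge0$ is PL with rational data, with the following properties.

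1. If the problem is solvable, there are $k$ continuous modes with $\min_jG(x,\pi_j(x))=0$ on $X$.
2. If some $k$ continuous modes satisfy $\min_jG(x,\pi_j(x))\le2$ on $[\frac14,\frac12]^n$, the problem is solvable.

The proofs are in Appendices A.5 and A.6.

**Theorem 3.** Let $m=1$, $k\ge3$ and $n\ge2k-2$. There is a computable sequence of rational PL deadbeat plants such that, under the design (5), each plant has exactly one of the following properties:

- **(A)** Some $k$ networks have tolerance $\varepsilon$.
- **(B)** Every $k$-mode policy violates the state constraints at time one for some initial state in $X_0$.

No algorithm decides which property holds. On the plants with property (A), no computable function of $M$ bounds the smallest size of a safe policy with $k$ network modes. The same is true of the smallest Lipschitz constant of the modes of a safe $k$-mode policy.

*Proof.* Apply Lemma 4 to the avoidance problems constructed in the proof of Lemma 3. If a problem is solvable, we obtain continuous modes with tolerance $\varepsilon/2$. Approximating them uniformly by networks and clamping to $U$ gives (A). If it is not solvable, the second part of Lemma 4 gives (B). The two properties exclude each other by Proposition 1, so the alternative is undecidable.

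A valid $M$ can be computed from the plant. Suppose that a computable bound on the size existed. Consider the statement that some $k$ networks within this bound map $X$ into $U$ and satisfy
$$\min_jG(x,\pi_j(x))\le2\qquad\text{on }[\tfrac14,\tfrac12]^n .$$
It is a first-order sentence over the reals, with the weights as quantified variables, and is therefore decidable (Tarski, 1951). It is true in case (A), because safety gives the inequality with $1$ in place of $2$. It is false in case (B) by Lemma 4. This contradicts Lemma 3.

Finally, suppose that the Lipschitz constant had a computable bound. Interpolate the modes by cones as in (3) and clamp to $U$. On a grid of computable mesh, this changes $G(x,\pi_j(x))$ by at most $1$. The same sentence, with a computable size bound, would again decide solvability. ∎

## 5. Example

The following plant needs all $n+1$ modes of Theorem 1:
$$f(x,u)=\min\Big\{(16x_1-2)_+,\ \big(2-4n\min_{1\le i\le n}|u-8x_i+3|\big)_+\Big\}\,e_1 .$$
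It vanishes for $|x|\le\frac18$. At any state, the inputs with $f\ne0$ lie in $n$ intervals of length $1/n$, which cannot cover $U$. The plant is therefore deadbeat, and under the design (5) the value network (3) controls it safely.

Now take any $n$ continuous modes. The map $x\mapsto\big((\pi_i(x)+3)/8\big)_{i=1}^n$ sends $[\frac14,\frac12]^n$ into itself, so it has a fixed point by Brouwer's theorem. At that state $\pi_i(x)=8x_i-3$ for every $i$, and every mode leads to $2e_1\notin X$.

As an instance of the full classification, consider single-input plants with four states. Five modes of polynomial size always suffice. Four modes may fail, but if they attain a tolerance, four networks of polynomial size attain twice that tolerance. With three modes, the required size has no computable bound.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

If $V(x)=2V_{\max}$, the second term in (2) is zero. Otherwise the optimal prediction satisfies $\|x_N\|_P^2\le\alpha+2V_{\max}/\rho\le2\alpha$. Shift it by one step and append $K_{\mathrm f}x_N$. By Assumption 1, the new stage has no state penalty and the terminal penalty does not increase. Thus
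$$V(f(x,u_0))\le V(x)-\ell(x,u_0),$$
which proves the first claim.

If $\|x\|_P^2\le\alpha$, the terminal controller gives $V(x)\le\|x\|_P^2$. For the other states in $X_0$, we have $V(x)\le(V_{\max}/\alpha)\|x\|_P^2$. Hence $\|x\|_Q^2\le V(x)\le\beta\|x\|_Q^2$ on $X_0$, and $\beta\ge1$.

On $X_0$, the second term in (2) is at least $V_{\max}>\varepsilon$. Therefore $g(x,u)\le\varepsilon$ implies
$$V(f(x,u))\le(1-1/\beta)V(x)+\varepsilon\le V_{\max}.$$
Iterating proves the remaining claims. ∎

### A.2 Operations on short maps

Tuples of $M^{O(1)}$ short maps are short, and so are compositions of $O(1)$ short maps. We use two further operations.

*Pasting.* Suppose that a continuous map $\phi$ agrees with a short map $\phi_i$ on each of $M^{O(1)}$ polytopes covering its domain, each described by $M^{O(1)}$ inequalities. Let $v_i(x)\ge0$ be the largest violation of the inequalities of the $i$-th polytope. The distance to that polytope is bounded by a multiple of $v_i$, and PL maps on compact polyhedra are Lipschitz. For large $\Lambda$ we therefore have, coordinatewise,
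$$\phi=\min_i(\phi_i+\Lambda v_i).$$
Hence $\phi$ is short.

*Coordinatewise motion.* For short maps $\phi,\phi'$ on a compact domain and large $\Lambda$, the formula $\phi+\operatorname{clamp}(\phi'-\phi,\Lambda t)$, $t\in[0,1]$, is a short homotopy between them. Every coordinate moves monotonically.

All data below have compact range. We may thus replace punctures by sufficiently small open cubes, and unbounded spaces by large cubes. These choices affect weights but not sizes. A map into a space of maps is called short if it is short as a function of both arguments.

### A.3 Proof of Lemma 1

Let $Z=\{(x,u):u\in F_x^k\}=\bigcup_\sigma\sigma\times F_\sigma^k$. Let $\mathcal M_\sigma$ be the space of maps $\phi:F_\sigma^k\to\mathbb R^k\setminus\{0\}$ satisfying
$$\pm\phi_j(u)>0\quad\text{whenever }u_j=\pm2 .\tag{6}$$
For a face $\tau\subset\sigma$, restriction maps $\mathcal M_\tau$ to $\mathcal M_\sigma$. It preserves the following two families of subspaces:

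- $\mathcal L_\sigma$, the locally constant maps;
- $\mathcal Y_\sigma$, the maps $u\mapsto u-y$ with $y\in Y_\sigma:=U^k\setminus F_\sigma^k$.

Call a map $Z\to\mathbb R^k\setminus\{0\}$ *admissible* if it satisfies (6). Over each cell it defines a map $\sigma\to\mathcal M_\sigma$.

Admissible maps with values in the spaces $\mathcal Y_\sigma$ correspond to the modes in statement 1, through $y=(\pi_1,\dots,\pi_k)$. The modes are recovered by evaluating at $u=(2,\dots,2)$.

Admissible maps with values in the spaces $\mathcal L_\sigma$ correspond to maps $\mathcal R\to\mathbb R^k\setminus\{0\}$ whose $j$-th coordinate at $(x,q)$ has sign $\operatorname{sg}(q)_j$ whenever that entry is nonzero. Every extension of $a$ is such a map. Conversely, on $\mathcal A$ such a map is linearly homotopic to $a$ in $\mathbb R^k\setminus\{0\}$, so $a$ extends by the homotopy extension property. The projection $Z\to\mathcal R$ is short by pasting.

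It remains to deform any admissible map into either family, preserving shortness.

*Step 1: Reduction to one cell.* Call a map $p:Y\to Y'$ *compressible* if the following holds. Given a cube $D$ of dimension at most $n$ and maps $y:\partial D\to Y$ and $\phi:D\to Y'$ with $\phi=p\circ y$ on $\partial D$, the map $y$ extends over $D$ so that $p\circ y$ is homotopic to $\phi$ relative to $\partial D$. We also require the extension and the homotopy to be short whenever the data are.

Homotopy equivalences are compressible, and compressibility is preserved by composition and by homotopies of $p$, provided that the equivalences and homotopies involved preserve shortness. Indeed, the standard proofs of these facts use the given maps a bounded number of times and paste the results along fixed PL reparametrizations of cubes.

Suppose that the inclusions of one of the two families are compressible. For $j=0,\dots,n$, compress over each $j$-cell relative to its boundary. Extend the homotopy over the higher cells, in order of dimension, using PL retractions
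$$\sigma\times[0,1]\to(\sigma\times\{0\})\cup(\partial\sigma\times[0,1]).$$
This takes $O(1)$ rounds, each treating $M^{O(1)}$ cells in parallel. The resulting map lies in the chosen family, and it is short if the initial map is.

*Step 2: Locally constant maps.* Mark a point in each component of $F_\sigma$, choosing $\pm2$ in the two outer components. Products of these points give a point $c_q$ in every box $q$. Contracting $q$ coordinatewise to $c_q$ preserves (6). Hence $\mathcal L_\sigma$ is a deformation retract of $\mathcal M_\sigma$, and its inclusion is compressible.

*Step 3: Reduction to a wedge of spheres.* Number the boxes with $\operatorname{sg}(q)=0$ as $q=1,\dots,r$. For each other box, the corresponding factor of $\mathcal L_\sigma$ is a product of intervals. Thus
$$\mathcal M_\sigma\to\prod_{q=1}^r\big(\mathbb R^k\setminus\{c_q\}\big),\qquad\phi\mapsto\big(c_q-\phi(c_q)\big)_q$$
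is a homotopy equivalence. On $\mathcal Y_\sigma\cong Y_\sigma$ it is the diagonal map $y\mapsto(y,\dots,y)$.

The inclusion $Y_\sigma\subset\mathbb R^k\setminus\{c_1,\dots,c_r\}$ is also a homotopy equivalence. To see this, choose a point in each component of $[-2,2]\setminus F_\sigma$. These points span a product grid in which every $k$-cell contains exactly one of the $r$ boxes in its interior. Clamp to this grid, and then move each coordinate monotonically away from the marked points towards the grid points. This deforms both spaces into the $(k-1)$-skeleton of the grid and preserves that skeleton. If $r=0$, all spaces are contractible and we are done.

A linear change of coordinates makes the first coordinates of the $c_q$ distinct. After renumbering, a PL shear and a PL rescaling of the first coordinate move $c_q$ to $2qe_1$. Write $y=(y_1,y')$ and consider the spheres
$$S_q=\{y:|y_1-2q|+|y'|=1\}.$$
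Consecutive spheres touch at a pole. Clamping from the outside and pushing away from the centers deforms $\mathbb R^k\setminus\{c_1,\dots,c_r\}$ onto $\bigcup_qS_q$, and deforms $\mathbb R^k\setminus\{c_q\}$ onto $S_q$. The latter deformation sends the other spheres to the poles of $S_q$. Finally, collapse an arc joining the poles in each $S_q$.

Up to homotopy equivalences, the diagonal map has now become the inclusion
$$\bigvee_{q=1}^rS\ \subset\ \prod_{q=1}^rS .\tag{7}$$
The equivalences and their homotopies consist of evaluations, coordinatewise motions, and PL maps pasted from polynomially many affine pieces. They preserve shortness by Appendix A.2.

*Step 4: The inclusion (7) is compressible.* Let $\Psi=(\Psi_q)$ map $D$ into the product and $\partial D$ into the wedge. By approximation we may assume that $\Psi$ is PL, which is automatic if it is short. Since $\dim D\le n<2d$, generic points $v_q\in S$ have the property that $(\Psi_q,\Psi_{q'})$ omits $(v_q,v_{q'})$ for all $q\ne q'$. By compactness, there are small simplices around the $v_q$ such that, at any point of $D$, at most one $\Psi_q$ lies in its simplex.

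In each factor, deform the identity of $S$, fixing the base point, to a map that sends the complement of this simplex to the base point. This takes a PL homotopy with $O(1)$ pieces. The resulting homotopy of $\Psi$ keeps $\partial D$ in the wedge and ends with all of $D$ in the wedge. Reparametrizing $D\times[0,1]$ turns it into a compression relative to $\partial D$. ∎

### A.4 Proof of Lemma 2

We factor an extension through a polyhedron from a finite list that depends only on $n$ and $S$. Large integers will occur only as frequencies of periodic functions.

*Step 1: Separating one integer obstruction.* Let $\mathbf T$ be the suspension spectrum of $S$, truncated to degrees at most $2d-2$, and let $T=\Omega^\infty\mathbf T$. By the Freudenthal suspension theorem, the natural map $i:S\to T$ is $(2d-1)$-connected.

By Serre's finiteness theorem, the fiber $\mathbf F$ of $\mathbf T\to\Sigma^dH\mathbb Z$ has finitely many nonzero homotopy groups, all finite. Hence the connecting map $\Sigma^dH\mathbb Z\to\Sigma\mathbf F$ has finite order. A nonzero multiple of the identity of $\Sigma^dH\mathbb Z$ therefore lifts to $\mathbf T$. The cofiber of this lift has finite homotopy groups. Passing to spaces gives a fiber sequence
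$$T\longrightarrow B\longrightarrow K(\mathbb Z,d+1)$$
in which $B$ is connected and has finite homotopy groups.

Represent $B$ by a minimal Kan complex. It has finitely many simplices in each dimension. Moreover, a map from an ordered complex into a Kan complex is homotopic to a simplicial map, relative to any subcomplex on which it is already simplicial (May, 1967). After a homotopy of $i$, we may assume that the composite $S\to B$ is simplicial.

*Step 2: A quotient of bounded size.* Take an extension of $a$, compose it with $S\to B$, and deform the result relative to $\mathcal A$ into a simplicial map $\psi:\mathcal R\to B$. By homotopy lifting, $\psi$ has a lift to $T$ that extends $i\circ a$.

The *type* of a simplex consists of its colors, its image under $\psi$, and the list of its faces in $\mathcal A$, specified by their colors, together with their images under $a$. There are $O(1)$ types, and a type determines the types of its faces. Identifying simplices of equal type gives a quotient map
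$$p:(\mathcal R,\mathcal A)\to(\bar{\mathcal R},\bar{\mathcal A}),$$
through which $\psi$ and $a$ factor as $\bar\psi$ and $\bar a$. There are only $O(1)$ possibilities for $(\bar{\mathcal R},\bar{\mathcal A},\bar\psi,\bar a)$. We fix a realization of each as a polyhedron.

The obstruction to lifting $\bar\psi$ to $T$, extending $i\circ\bar a$, is a single class
$$[\omega]\in H^{d+1}(\bar{\mathcal R},\bar{\mathcal A};\mathbb Z).$$
After pulling back to any polyhedral pair, a lift exists exactly when this class becomes zero. Fix a cocycle $\omega$ for each possibility. Since $\psi$ lifts, the linear system
$$\delta c=p^*\omega,\qquad c\in C^d(\mathcal R,\mathcal A;\mathbb Z),$$
is solvable. A solvable system of linear equations over the integers has a solution of polynomial bit length (Schrijver, 1986, Chapter 5). Choose $c$ with entries of $M^{O(1)}$ bits.

*Step 3: Storing $c$ in finitely many angles.* Let $t_0,\dots,t_n$ be the barycentric coordinates indexed by color. Regard a cochain $e$ as alternating in the colors. At a point where $t_l>0$ for all $l\in J$, let $e(J)$ be its value on the face with colors $J$ of the simplex containing the point. Define
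$$(\iota e)(J)=\sum_lt_l\,e(l,J),$$
where terms with $t_l=0$ are omitted. This function is continuous where it is defined, and $\delta\iota+\iota\delta=\mathrm{id}$.

Put $\theta=\iota c$ on $\mathcal R$ and $\eta=\iota\omega$ on $\bar{\mathcal R}$. Then
$$\delta\eta=\omega,\qquad\delta\theta+p^*\eta=c\equiv0\pmod1 .\tag{8}$$

Let $\operatorname{tri}$ be the $1$-periodic function with $\operatorname{tri}(s)=1-4|s|$ for $|s|\le\frac12$. The map $\gamma(s)=(\operatorname{tri}(s),\operatorname{tri}(s-\frac14))$ embeds $\mathbb R/\mathbb Z$ in $[-1,1]^2$. For each increasing $d$-tuple $J$ of colors, define on $\mathcal R$
$$z_J=\operatorname{clamp}\Big(\gamma(\theta(J)),\ (2n+2)\min_{l\in J}t_l\Big),$$
with $z_J=0$ where the minimum vanishes. This function is continuous.

On each simplex, $\theta(J)$ is affine with coefficients of $M^{O(1)}$ bits. A triangle wave with $2^b$ periods is a composition of $O(b)$ tent maps (Telgarsky, 2016). By pasting, the map $\Phi=(p,(z_J)_J)$ is short.

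The open sets $O_l=\{t_l>1/(2n+2)\}$ cover $\bar{\mathcal R}$. Write $O_J=\bigcap_{l\in J}O_l$. Let $\mathcal C$ consist of all $(\bar x,(z_J)_J)\in\bar{\mathcal R}\times\prod_J[-1,1]^2$ with the following properties:

- If $\bar x\in O_J$, then $z_J=\gamma(\vartheta(J))$ for some $\vartheta(J)\in\mathbb R/\mathbb Z$, which is then unique.
- If $\bar x\in O_{J'}$ for a $(d+1)$-tuple $J'$, then $(\delta\vartheta+\eta)(J')=0$ in $\mathbb R/\mathbb Z$.

These are closed PL conditions imposed over open sets, so $\mathcal C$ is a compact polyhedron. It does not depend on $c$, and (8) gives $\Phi(\mathcal R)\subset\mathcal C$. Since $\theta=0$ on $\mathcal A$, the image $\mathcal C_0=\Phi(\mathcal A)$ is a copy of $\bar{\mathcal A}$ that does not depend on $c$ either.

*Step 4: The obstruction vanishes on $(\mathcal C,\mathcal C_0)$.* Consider the sheaves of continuous functions on $\mathcal C$ that vanish on $\mathcal C_0$, with values in $\mathbb Z$, $\mathbb R$ and $\mathbb R/\mathbb Z$. They form a short exact sequence. On the cover pulled back from the $O_l$, the functions $\omega(\cdot)$ form a Čech cocycle representing the pulled-back obstruction.

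Because $\delta\eta=\omega$, this class is the image of the class of $\eta\bmod1$ under the connecting homomorphism. By the definition of $\mathcal C$, we have $\eta\bmod1=-\delta\vartheta$, and $\vartheta$ vanishes on $\mathcal C_0$. The obstruction is therefore zero.

Consequently $i\circ\bar a$ extends from $\mathcal C_0$ to a map $\mathcal C\to T$. Triangulate $\mathcal C$ with $\mathcal C_0$ as a subcomplex. Since $i$ is $n$-connected, $\bar a$ extends to a map $\Xi$ from the $n$-skeleton of $\mathcal C$ to $S$. By relative simplicial approximation we may take $\Xi$ to be PL. Fix one such map for each of the $O(1)$ possibilities.

*Step 5: Moving into the skeleton.* The image of $\Phi$ has dimension at most $n$. Treat the simplices of $\mathcal C$ of dimension greater than $n$ in decreasing order of dimension. In each, choose a small homothetic simplex in the interior that misses the current image. Triangulate the shell between the two simplices without new vertices, and send each inner vertex to the corresponding outer vertex. This gives a PL retraction of the shell onto the boundary with $O(1)$ pieces.

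There are $O(1)$ such retractions, and they all fix $\mathcal C_0$. Composing $\Phi$, these retractions and $\Xi$ gives a short extension of $a$. ∎

### A.5 Proof of Lemma 3

*Step 1: A normal form for Diophantine equations.* A *rectangle system* has integer row variables $\xi_1,\dots,\xi_s$ and column variables $\xi'_1,\dots,\xi'_s$, some of which are fixed to $1$. Each equation has the form
$$\sum_{(i,j)\in\Delta}\xi_i\xi'_j=0,\qquad\Delta\subset I\times J,\tag{9}$$
where $I$ and $J$ are intervals of indices. The rectangles $I\times J$ of different equations are disjoint.

Solvability of such systems is undecidable. By Matiyasevich (1970), it suffices to express the constant $1$, addition and multiplication. We use two kinds of equations.

- A sum of distinct row variables, or of distinct column variables, equals zero. This expresses negation, copying and addition.
- On two fresh rows and columns, $\xi_i\xi'_i+\xi_{i+1}\xi'_{i+1}=0$. With $\xi'_i=\xi_{i+1}=1$, this transfers a value from a row to a column, up to sign. With $\xi'_{i+1}=1$, it computes a product, up to sign.

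Place the equations of the second kind in disjoint diagonal $2\times2$ squares. Give each linear row equation the rectangle formed by all original rows and one new column fixed to $1$. Treat the linear column equations symmetrically, and pad with unused variables. All rectangles are then disjoint.

*Step 2: The avoidance problem.* Recall that $d=k-1\ge2$. In $\mathbb R^d$ define
$$\Omega=[0,3s]\times[0,2]^{d-1},\qquad D_i=[3i-2,3i-1]\times[0,1]^{d-1},\qquad\Gamma=\Omega\setminus\bigcup_i\operatorname{int}D_i .$$
The edge $E=[0,3s]\times\{0\}^{d-1}$ lies in $\Gamma$ and meets every $D_i$. For an index interval $I$, put $\Omega_I=[3\min I-3,\,3\max I]\times[0,2]^{d-1}$. Then $\partial\Omega_I\subset\Gamma$.

For an equation (9), call the block $D_i\times D_j$ *omitted* if $(i,j)\in(I\times J)\setminus\Delta$. Let $K\subset\mathbb R^{2d}$ be the union of $\Omega\times E$, $E\times\Omega$ and the boxes $\Omega_I\times\Omega_J$ of all equations, with the interiors of the omitted blocks removed. Impose the following conditions, for all these boxes and all omitted blocks:
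$$\begin{aligned}y_1&>-1&&\text{on }\ \Gamma\times E,\quad\partial\Omega_I\times\Omega_J,\quad\partial D_i\times D_j,\\ y_1&<1&&\text{on }\ E\times\Gamma,\quad\Omega_I\times\partial\Omega_J,\quad D_i\times\partial D_j .\end{aligned}\tag{10}$$

Let $S_\pm$ be the boundary of the cube $\pm e_1+[-1,1]^k$. Both spheres contain the origin. If $\xi_i$ is fixed to $1$, choose a rational PL map $h_i:(D_i,\partial D_i)\to(S_-,0)$ of degree one. Wherever $h_i(p)$ lies in a facet of $S_-$, require $y(p,0)$ to lie in every $H\in\mathcal H$ that contains this facet. Treat the fixed columns in the same way, using $S_+$ on $\{0\}\times D_j$.

All conditions are imposed on rational subpolyhedra, so a suitable triangulation can be computed.

Assign arbitrary integers to the variables that are not fixed. Choose $h:\Omega\to S_-$ equal to $0$ on $\Gamma$, of degree $\xi_i$ on $D_i$, and equal to $h_i$ on the fixed rows. Choose $h':\Omega\to S_+$ likewise for the columns. Then
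$$\hat y(p,p')=h(p)+h'(p')\tag{11}$$
satisfies all half-space conditions. We have therefore defined an avoidance problem.

*Step 3: An integer solution gives a solution of the avoidance problem.* Use the integer solution in (11). Outside the interiors of the blocks, one summand vanishes, so $\hat y$ lies in $S_-\cup S_+$ and omits $\pm e_1$. On the boundary of $D_i\times D_j$ it represents, by definition, the Whitehead product
$$[\xi_i\,s_-,\ \xi'_j\,s_+]=\xi_i\xi'_j\,[s_-,s_+]\ \in\ \pi:=\pi_{2d-1}\big(\mathbb R^k\setminus\{\pm e_1\}\big),$$
where $s_\pm$ is the class of $S_\pm$. Bilinearity holds because $d\ge2$.

Fix an equation, and let $W$ be the interior of $\Omega_I\times\Omega_J$ with the closed omitted blocks removed. No half-space condition is imposed in $W$. The set $W$ is connected: increasing the coordinate $p_2$ joins any of its points to the convex part $\{p_2>1\}$, which contains no block.

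Use the unit cubes as cells. The obstruction to extending $\hat y$ over the blocks in $\Delta$, allowing changes only in $W$, lies in $H^{2d}_c(W;\pi)\cong\pi$. It equals
$$\sum_{(i,j)\in\Delta}\xi_i\xi'_j\,[s_-,s_+]=0 .$$
The sets $W$ of different equations are disjoint, so these extensions together solve the avoidance problem.

*Step 4: A solution $y$ gives an integer solution.* Choose maps $b_\pm:\mathbb R^k\setminus\{\pm e_1\}\to S^d$ of degree one on $S_\pm$, such that $b_-$ equals the base point on $\{y_1\ge-1\}$ and $b_+$ equals the base point on $\{y_1\le1\}$. They are obtained by projecting radially from $\pm e_1$ and collapsing a hemisphere. At every point, at least one of them equals the base point.

Let $\xi_i$ be the degree of $b_-\circ y$ on $D_i\times\{p'\}$, relative to the boundary, for $p'\in E$. By (10), it is well defined and independent of $p'$. The degree on $\Omega_I\times\{p'\}$ is $\sum_{i\in I}\xi_i$. Define $\xi'_j$ symmetrically using $b_+$.

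On a fixed row, the linear homotopy from $y(\cdot,0)$ to $h_i$ omits $\pm e_1$ by the facet conditions. On $\partial D_i$ it stays in $\{y_1>-1\}$. Hence $\xi_i=1$, and the same holds for fixed columns.

Fix an equation and embed $S^d$ in $\mathbb K=K(\mathbb Z,d)$, with fundamental class $\mu$. Since $\pi_{2d-1}(\mathbb K)=0$, both $b_\pm\circ y$ extend over the omitted blocks as maps into $\mathbb K$. Let $D\times D'$ be either $\Omega_I\times\Omega_J$ or an omitted block. By (10), the pullbacks of $\mu$ define classes in
$$H^d(D\times D',\,\partial D\times D')\qquad\text{and}\qquad H^d(D\times D',\,D\times\partial D').$$
They are the generators multiplied by the degrees just computed. Their cup product evaluates on $D\times D'$ to the product of these degrees, up to a sign that depends only on $d$.

This cup product is the pullback of $\mu\times\mu\in H^{2d}(\mathbb K\times\mathbb K,\mathbb K\vee\mathbb K)$. Outside the interiors of the omitted blocks, the pair of maps takes values in $\mathbb K\vee\mathbb K$. By excision, the value on $\Omega_I\times\Omega_J$ is the sum of the values on the omitted blocks:
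$$\Big(\sum_{i\in I}\xi_i\Big)\Big(\sum_{j\in J}\xi'_j\Big)=\sum_{(i,j)\in(I\times J)\setminus\Delta}\xi_i\xi'_j .$$
This is (9). ∎

### A.6 Proof of Lemma 4

*Step 1: The plant.* Embed $K$ in $[\frac14,\frac12]^n$ by a rational affine map. The points of
$$\mathcal Z=\{-2,0,2\}\times\{-1,1\}^{k-1}$$
are called *labels*. There is exactly one label in each region cut out by the boundaries of the half-spaces in $\mathcal H$.

Choose a rational linear functional $\operatorname{enc}$ that is injective on $\mathcal Z$ and maps its convex hull into $U$. Choose a rational $\kappa\in(0,\frac13)$ such that the encoded labels are more than $6\kappa$ apart. Let $\operatorname{dec}:U\to\mathbb R^k$ be a map that equals $z$ within distance $3\kappa$ of $\operatorname{enc}(z)$, for every label $z$.

Add $H=\mathbb R^k$ to $\mathcal H$, with $K_H=K$. Put $E_H=\operatorname{enc}(\mathcal Z\cap H)$ and
$$G(x,u)=\frac1\kappa\max_{H:\,K_H\ne\emptyset}\Big(\min\Big\{\operatorname{dist}(u,E_H),\ 1-\frac{\operatorname{dist}(x,K_H)}\nu\Big\}\Big)_+ .$$

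The number $\nu$ is chosen as follows. We may assume that $K$ has at least two vertices. For a vertex $v$, let $K^v$ be the union of the simplices that do not contain $v$. These compact sets have empty intersection. Hence there is a rational $\nu\in(0,\frac18]$ such that no point is within distance $\nu$ of all of them. This condition is decidable, so $\nu$ can be found by search. Define
$$\varrho(x)=\frac{\sum_v\lambda_v(x)\,v}{\sum_v\lambda_v(x)},\qquad\lambda_v(x)=\big(\operatorname{dist}(x,K^v)-\nu\big)_+ .$$
If $x$ is within distance $\nu$ of a simplex, then $\lambda_v(x)=0$ for every vertex outside that simplex. Therefore
$$\operatorname{dist}(x,K_H)\le\nu\quad\Longrightarrow\quad\varrho(x)\in K_H .\tag{12}$$

Call a label *valid* at $p\in K$ if it lies in every $H$ with $p\in K_H$. These sets $H$ have the common point $\hat y(p)$ and are open, so a valid label exists. If $\operatorname{dist}(x,K)\le\nu$ and $z$ is valid at $\varrho(x)$, then (12) gives $G(x,\operatorname{enc}z)=0$. If $\operatorname{dist}(x,K)\ge\nu$, then $G(x,u)=0$ for all $u$. This includes all states with $|x|\le\frac18$, so the plant is deadbeat.

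*Step 2: A solution gives $k$ modes.* Let $y$ solve the avoidance problem. By compactness, there is $\zeta\in(0,1)$ such that $y$ has distance greater than $\zeta$ from $\pm e_1$ on $K$, and from $\partial H$ on each $K_H$.

Choose disjoint nondegenerate closed intervals $I_1,\dots,I_k\subset(0,\zeta)$. Let $r_j$ be the ramp function equal to $-1$ to the left of $I_j$ and to $1$ to its right. Define $z^j:K\to\operatorname{conv}\mathcal Z$ by
$$z^j_1=r_j(y_1+1)+r_j(y_1-1),\qquad z^j_i=r_j(y_i)\quad(i\ge2).$$

Say that coordinate $1$ *excludes* $j$ if $y_1+1$ or $y_1-1$ lies in $I_j$. A coordinate $i\ge2$ excludes $j$ if $y_i\in I_j$. Each coordinate excludes at most one index. If all $k$ indices were excluded, every coordinate would exclude one, and $y$ would be within distance $\zeta$ of $e_1$ or $-e_1$. So at every point some $j$ is not excluded. The corresponding $z^j$ is a label, and it is valid by the choice of $\zeta$.

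On the closed $\nu$-neighborhood of $K$, set $\pi_j=\operatorname{enc}\circ z^j\circ\varrho$. Extend these to maps $X\to U$ by Tietze's theorem. Step 1 gives $\min_jG(x,\pi_j(x))=0$ on $X$.

*Step 3: Modes give a solution.* Suppose that $\min_jG(p,\pi_j(p))\le2$ on $K$. Define
$$w_j(p)=\min\big\{1,\ \big(3-G(p,\pi_j(p))\big)_+\big\},\qquad y_j=w_j\operatorname{dec}_j(\pi_j)+(1-w_j)\,\hat y_j .$$
Thus the $j$-th coordinate of $y$ is read from the $j$-th mode.

If $w_j(p)>0$, then $\pi_j(p)$ is within distance $3\kappa$ of $E_H$ for every $H$ with $p\in K_H$. Hence $\operatorname{dec}(\pi_j(p))$ is a valid label. Each half-space restricts a single coordinate to an interval, so convexity gives $y(K_H)\subset H$.

At every point of $K$, some $w_j$ equals $1$. If $j=1$, then $y_1\in\{-2,0,2\}$. If $j\ge2$, then $y_j=\pm1$. In both cases $y\ne\pm e_1$, so $y$ solves the avoidance problem. ∎
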